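# The Optimal Any-Prior Bound for Frequency Estimation under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $\varepsilon$-Local Differential Privacy, the best worst-case error of frequency estimation is known exactly. Bounds that hold for every prior on the input distribution are much weaker: for $a$ categories and $n\to\infty$ users, the bound $a/(n(e^\varepsilon-1)^2)$ of Lopuhaä-Zwakenberg, Li, Škorić and Li is about $4e^\varepsilon$ times smaller than what standard protocols attain. We determine the optimal any-prior bound for every $a$ and every $\varepsilon$. It holds for distribution and frequency estimation, allows arbitrary interaction, and is matched by an explicit protocol. For large $a$, we also characterise the priors for which subset selection is optimal, and give a closed formula for the optimal error of every prior in the low-privacy regime.

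## 1. Introduction

In Local Differential Privacy (LDP) [2], each of $n$ users holds one of $a$ possible items and releases only a randomised report. From the reports, an aggregator estimates either the distribution $P$ that generated the items or their empirical frequencies $F$. The aggregator often knows something about $P$, for instance that a few items are very popular. We model this knowledge by a prior $\mu$.

**Question 1.1.** *How small can the mean squared error (MSE) of an $\varepsilon$-LDP scheme be for a given prior, and what is the best lower bound valid for all priors?*

The main theorem of [1] states that, for every continuous prior and every $\varepsilon$-LDP protocol,
$$\liminf_{n\to\infty} n\,\mathrm{MSE}^{\rm distr}_\mu\ \ge\ \frac{a}{(e^\varepsilon-1)^2}.$$
For frequencies, the bound in [1] loses a further factor that depends on the size of the output space. These bounds are shown there to be tight when $a=2$ and $\varepsilon\to0$.

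On the other side, Optimised Unary Encoding [3] and subset selection [4, 5] attain about $4ae^\varepsilon/(e^\varepsilon-1)^2$ for large $a$. Ye and Barg [6] proved that subset selection is asymptotically optimal in the worst case. Their lower bound comes from distributions near the uniform one, and we will see that it fails for other priors.

### 1.1 Our contributions

Our main result is the optimal form of the theorem of [1].

**Theorem 1.2** (Informal version of Theorem 4.3). *For all $a\ge2$ and $\varepsilon>0$, every prior and every interactive $\varepsilon$-LDP scheme satisfy*
$$\liminf_{n\to\infty} n\,\mathrm{MSE}^{\rm distr}_\mu,\quad \liminf_{n\to\infty} n\,\mathrm{MSE}^{\rm freq}_\mu\ \ge\ K(a,\varepsilon),$$
*where $K(a,\varepsilon)$ is the explicit constant (5). Neither inequality holds with a larger constant. As $a\to\infty$,*
$$K(a,\varepsilon)\sim\frac{\kappa(\varepsilon)\,a}{(e^\varepsilon-1)^2},\qquad 
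\kappa(\varepsilon)=\begin{cases}16e^{2\varepsilon}/(e^\varepsilon+1)^2,&\varepsilon\le\log3,\\[2pt] \big(1+\sqrt{1+e^\varepsilon}\big)^2,&\varepsilon\ge\log 3.\end{cases}$$

The improvement over [1] is a factor of at least $e^\varepsilon$ for every $a$, and tends to $\kappa(\varepsilon)$ for large $a$; see Table 1. It follows that no prior knowledge and no interaction can improve on subset selection by more than a factor $4$, and that $4$ is sharp (Corollary 4.4).

*Table 1. The coefficient of $a/(n(e^\varepsilon-1)^2)$, as $n\to\infty$ and then $a\to\infty$.*

| | coefficient | $\varepsilon\to0$ | $\varepsilon=1$ | $\varepsilon=2$ | $\varepsilon=4$ |
|---|---|---|---|---|---|
| Any-prior bound [1] | $1$ | 1 | 1 | 1 | 1 |
| **Optimal any-prior bound (new)** | $\kappa(\varepsilon)$ | 4 | 8.6 | 15.2 | 71.5 |
| Optimal worst-case error [6] | $4e^\varepsilon$ | 4 | 10.9 | 29.6 | 218.4 |

We then locate individual priors between the last two rows of the table.

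**Theorem 1.3** (Informal version of Theorem 5.5). *For fixed $\varepsilon$ and $a\to\infty$, subset selection is asymptotically optimal for a prior if and only if $P$ is, with high probability, close in total variation to the set $\{p: a\|p\|_2^2\le\coth^2(\varepsilon/2)\}$.*

For the Jeffreys prior, used in the experiments of [1], this happens exactly when $\varepsilon\le\log(2+\sqrt3)$.

**Theorem 1.4** (Informal version of Theorem 5.7). *If $1\ll e^\varepsilon\ll a$, then for every prior the optimal limit of $n\,\mathrm{MSE}$ is*
$$(1+o(1))\,e^{-\varepsilon}\,\mathbb E\Big(\sqrt a+\sum_x\sqrt{P_x}\Big)^2.$$

Section 2 fixes the setting. Section 3 expresses the optimal MSE as an optimisation problem over protocols. Section 4 proves the any-prior bound, and Section 5 treats individual priors.

### 1.2 Related work

Worst-case rates go back to [8]. The exact worst-case constant for $n\to\infty$ is due to Ye and Barg [6]. Pan [7], working with unbiased estimators, obtains the worst-case optimum for distributions and frequencies at finite $n$. Both lower bounds evaluate the Fisher information at the uniform distribution. Together with [1], these are the results closest to ours.

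Distribution-dependent error measures for a given protocol are studied in [12, 13]. Protocols are optimised numerically in [18] and adapted to a posterior in [14]. Local minimax rates up to constant factors appear in [15].

The reduction in Section 3 combines established tools, and we do not claim it as a contribution. These tools are the van Trees inequality [17], its use for interactive private protocols by Barnes, Chen and Özgür [10], and two-step estimation as in Steinberger's efficiency theory [11]. Our contribution is to solve the resulting optimisation problem. In doing so we use the extremal mechanisms of Kairouz, Oh and Viswanath [9].

Under communication constraints, Chen, Kairouz and Özgür [16] showed that $(\sum_x\sqrt{p_x})^2$ governs the pointwise error, using a two-round scheme with square-root allocation. Theorem 1.4 is a private counterpart with an exact constant. The additional term $\sqrt a$ in it prevents dimension-free error.

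## 2. Preliminaries

### 2.1 Setting

Let $\mathcal A=\{1,\dots,a\}$ with $a\ge2$, and let $\mathcal P_{\mathcal A}$ be the probability simplex, with vertices $e_x$ and centre $u$. A *prior* $\mu$ is a distribution on $\mathcal P_{\mathcal A}$ with a density. We draw $P\sim\mu$, then $X_1,\dots,X_n$ independently from $P$, and put $F=\frac1n\sum_ie_{X_i}$. The norm $\|\cdot\|$ is Euclidean. Throughout,
$$k=a-1,\qquad r=e^\varepsilon,\qquad\lambda=r-1,\qquad \sigma=\frac{\lambda^2}{4r}=\sinh^2\frac\varepsilon2,\qquad\tau=\frac{\lambda}{r+1}=\tanh\frac\varepsilon2 .$$
Note that $\tau^{-2}=1+1/\sigma$.

### 2.2 Privacy and utility metrics

A *protocol* is a matrix $Q=(Q_{y|x})$ with finitely many rows and positive entries, whose columns sum to $1$, and which satisfies $Q_{y|x}\le rQ_{y|x'}$ for all $x,x',y$.

A *scheme* produces a transcript $Z$ in a finite set, with
$$\mathbb P(Z=z\mid\vec X=\vec x)=\prod_{i=1}^nf_i(z,x_i),\qquad 0<f_i(z,x)\le rf_i(z,x').$$
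This includes the setting of [1], where all users apply one protocol. It also includes fully interactive $\varepsilon$-LDP conversations: $f_i$ collects the probabilities of the messages of user $i$, and the aggregator's choices are absorbed into $f_1$.

For estimators $\Pi$ and $\Phi$, let $\mathrm{MSE}^{\rm distr}_\mu=\mathbb E\|P-\Pi(Z)\|^2$ and $\mathrm{MSE}^{\rm freq}_\mu=\mathbb E\|F-\Phi(Z)\|^2$. Define
$$M^{\rm distr}_\mu=\lim_{n\to\infty}n\inf\mathrm{MSE}^{\rm distr}_\mu,\qquad M^{\rm freq}_\mu=\lim_{n\to\infty}n\inf\mathrm{MSE}^{\rm freq}_\mu,$$
with infima over schemes and estimators. The limits exist by Proposition 3.2.

### 2.3 Fisher information

Given a protocol $Q$ and $p\in\mathcal P_{\mathcal A}$, let $Y\sim Qp$ and $L_x=Q_{Y|x}/(Qp)_Y$. Put $\ell=\min_xL_x$. Then
$$\mathbb EL_x=1,\qquad\langle p,L\rangle=1,\qquad \ell\le L_x\le r\ell,\qquad 1/r\le\ell\le1.$$
The Fisher information is the quadratic form
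$$I_{Q,p}(h)=\sum_y\frac{(Qh)_y^2}{(Qp)_y}=\mathbb E\langle h,L\rangle^2\quad\text{on}\quad H=\Big\{h\in\mathbb R^a:\sum_xh_x=0\Big\}.$$
We identify it with an operator $I$ on $H$, and set $\operatorname{tr}I^{-1}=\infty$ if $I$ is singular. Merging outputs cannot increase $I$. Choosing a protocol at random and publishing the choice averages $I$; we call this a *mixture*.

For a unit vector $h$ we have $\langle h,I^{-1}h\rangle\ge1/I(h)$. Applying this to eigenbases of the restrictions of $I$ to mutually orthogonal subspaces $U_j\subseteq H$ gives
$$\operatorname{tr}I^{-1}\ge\sum_j\operatorname{tr}(I|_{U_j})^{-1}\ge\sum_j\frac{(\dim U_j)^2}{\operatorname{tr}(I|_{U_j})}.\tag{1}$$
We also use the Bhatia–Davis inequality: a random variable in $[\alpha,\beta]$ with mean $m$ has variance at most $(m-\alpha)(\beta-m)$.

## 3. Optimal estimators

Define
$$C(p)=\inf_Q\operatorname{tr}I_{Q,p}^{-1},\qquad V(p)=C(p)-1+\|p\|^2 .$$
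Call a pair $(Q,g)$ *unbiased* if $\sum_yQ_{y|x}\,g(y)=e_x$ for all $x$. Its *variance vector* is $v_x=\sum_yQ_{y|x}\|g(y)-e_x\|^2$.

**Lemma 3.1.** *For each protocol $Q$, the minimum of $\mathbb E\|g(Y)-p\|^2$ over unbiased $g$ is $\operatorname{tr}I_{Q,p}^{-1}$. Consequently $V(p)=\inf\langle p,v\rangle$ over all unbiased pairs. The function $V$ is concave, permutation invariant and continuous, and*
$$V(e_a)\le V(p)\le V(u),\tag{2}$$
$$V(q)+1\le\big(1+\lambda\, d_{\rm TV}(p,q)\big)\big(V(p)+1\big).\tag{3}$$

*Proof.* If $I$ is singular, then $Q$ is not injective and no unbiased $g$ exists. Otherwise let $L_H$ be the projection of $L$ onto $H$, and put $g_0=p+I^{-1}L_H$. Since $\mathbb EL_H=0$ and $L_x=1+\langle L_H,e_x-p\rangle$, we have $\mathbb E[g_0L_x]=e_x$. So $g_0$ is unbiased, and $\mathbb E\|g_0-p\|^2=\operatorname{tr}I^{-1}$. For any other unbiased $g$, the coordinates of $g-g_0$ are orthogonal to every $L_x$, hence to those of $g_0-p$. Thus $g_0$ is optimal.

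The formula for $V$ follows from $\mathbb E\|g-p\|^2=\langle p,v\rangle+1-\|p\|^2$. It shows that $V$ is concave and symmetric, which gives (2). The numbers $v_x+1=\sum_yQ_{y|x}\|g(y)\|^2$ are within a factor $r$ of each other. This gives (3), and hence continuity. ∎

**Proposition 3.2.** *For every prior,*
$$M_\mu^{\rm freq}=\mathbb E\,V(P),\qquad M_\mu^{\rm distr}=\mathbb E\,C(P),\tag{4}$$
*and two rounds of interaction suffice to approach these values. If all users apply one fixed protocol $Q$, the lower bounds hold with $\operatorname{tr}I_{Q,p}^{-1}$ in place of $C(p)$.*

The proof is in Appendix A.

## 4. Lower bounds on MSE

By (2) and (4), the best any-prior constant is $V(e_a)$. We compute it exactly (Theorem 4.1), evaluate it in closed form up to rounding (Proposition 4.2), and deduce the main result (Theorem 4.3).

### 4.1 The exact constant

Let $\phi:[1,\infty)\to\mathbb R$ be the piecewise linear function that equals $1/j$ at each integer $j$. It is convex, and $\phi(s)\ge1/s$. Define
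$$K(a,\varepsilon)=\frac{rk}{\lambda^2}\min_{s,t\in[1,k]}\big(\phi(s)+r\phi(t)\big)\left(\frac{(a-2)^2}{(r+1)k-rs-t}+\frac{a}{rs+t}\right).\tag{5}$$
The first fraction in the last factor is read as $0$ if $a=2$, and as $\infty$ if $a\geq3$ and $s=t=k$.

**Theorem 4.1.** *We have $V(e_a)=C(e_a)=K(a,\varepsilon)$, and the infimum defining $C(e_a)$ is attained.*

*Proof.* Each row of a protocol is a multiple of a point of the cube $[1,r]^a$, so it is a nonnegative combination of vertices of that cube. Splitting the rows accordingly cannot decrease $I$. As in [9], we may therefore assume that every row is proportional to a vector in $\{1,r\}^a$.

At $p=e_a$ we have $L_a=1$. So either $L$ is the all-ones vector, or it is of one of two types:

- *type $(+,i)$:* exactly $i$ of $L_1,\dots,L_k$ equal $r$, and the others equal $1$;
- *type $(-,j)$:* exactly $j$ of $L_1,\dots,L_k$ equal $1/r$, and the others equal $1$.

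Here $1\le i,j\le k$. Let $\alpha_i$ and $\beta_j$ be the probabilities of these types, and put $m=\sum_ii\alpha_i$. From $\mathbb E\sum_x(L_x-1)=0$ we get $\sum_jj\beta_j=rm$. If $m=0$ then $I=0$, so assume $m>0$.

Then $(i\alpha_i/m)_i$ and $(j\beta_j/(rm))_j$ are probability distributions on $\{1,\dots,k\}$. Let $s$ and $t$ be their means. Jensen's inequality gives
$$1\ge\sum_i\alpha_i+\sum_j\beta_j=\sum_ii\alpha_i\phi(i)+\sum_jj\beta_j\phi(j)\ge m\big(\phi(s)+r\phi(t)\big).\tag{6}$$

Decompose $H$ orthogonally into $H_0=\{h\in H:h_a=0\}$, of dimension $a-2$, and the line spanned by the unit vector $h_0=(1,\dots,1,-k)/\sqrt{ka}$. For type $(+,i)$, the squared projections of $L$ onto these spaces are $\lambda^2i(k-i)/k$ and $\lambda^2i^2/(ka)$. For type $(-,j)$, replace $i$ by $j$ and $\lambda$ by $\lambda/r$. Averaging yields
$$\operatorname{tr}(I|_{H_0})=\frac{\lambda^2m}{rk}\big((r+1)k-rs-t\big),\qquad I(h_0)=\frac{\lambda^2m}{rk}\cdot\frac{rs+t}{a}.$$
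Together with (1) and (6), this proves $\operatorname{tr}I^{-1}\ge K(a,\varepsilon)$.

Conversely, let $(s,t)$ attain the minimum in (5), and put $m=1/(\phi(s)+r\phi(t))$. Choose $\alpha,\beta$ so that $(i\alpha_i/m)_i$ is the distribution on $\{\lfloor s\rfloor,\lceil s\rceil\}$ with mean $s$, and $(j\beta_j/(rm))_j$ is the distribution on $\{\lfloor t\rfloor,\lceil t\rceil\}$ with mean $t$. Then (6) holds with equality throughout.

Let $Q_{\cdot|a}$ choose a type with these probabilities, and then a uniformly random vector $L$ of that type. Put $Q_{L|x}=L_xQ_{L|a}$. We have $\mathbb E\sum_x(L_x-1)=0$, so by symmetry $\mathbb EL_x=1$ for all $x$. Thus $Q$ is a protocol. By symmetry again, $I$ is scalar on $H_0$ and has $h_0$ as an eigenvector. Hence (1) is also an equality. ∎

This protocol reports a subset of $\mathcal A$, and each subset is $r$ times more likely under its members than under its non-members. Unlike subset selection, it uses size about $s$ for subsets that avoid the dominant item, and size about $a-t$ for subsets that contain it.

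### 4.2 A closed form

Define
$$K_0(a,\varepsilon)=\frac1{\lambda^2}\begin{cases}\dfrac{16r^2(a-1)^2}{(r+1)^2\,a},& r\le3-\dfrac4a,\\[12pt] \dfrac{\Big(\sqrt{(a-2)^2+ar}+(a-2)\sqrt{r+1}\Big)^2}{a-1},& r\ge3-\dfrac4a.\end{cases}$$

**Proposition 4.2.** *For all $a\ge2$ and $\varepsilon>0$,*
$$\frac{ae^\varepsilon}{(e^\varepsilon-1)^2}\le K_0(a,\varepsilon)\le K(a,\varepsilon)\le\Big(1+\frac1a\Big)K_0(a,\varepsilon).$$

*Proof.* For $a=2$ we have $K=K_0=2r/\lambda^2$. Let $a\ge3$ and $N=(r+1)k$. Replacing $\phi(x)$ by $1/x$ in (5) gives the objective $B(s,t)/\lambda^2$, where
$$B(s,t)=\frac{rk}{st}A(rs+t),\qquad A(w)=a+\frac{(a-2)^2w}{N-w}.$$
We show that the minimum of $B$ on $(0,k]^2$ is $\lambda^2K_0$. Expanding $A$ as a power series writes $B$ as a sum of monomials in $s,t$ with nonnegative coefficients. So $B$ is convex in $(\log s,\log t)$, and first-order conditions suffice. The derivatives of $\log B$ in these variables are $rsA'/A-1$ and $tA'/A-1$.

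*Case $r\le3-4/a$.* Take $rs=t=(r+1)a/4$, which is at most $k$. Then $A=ak$ and $A'=4k/(r+1)$. Both derivatives vanish, and $B=\lambda^2K_0$.

*Case $r\ge3-4/a$.* Take $t=k$. With $\xi=\sqrt{(a-2)^2+ar}$ and $\zeta=(a-2)\sqrt{r+1}$,
$$B(s,k)=\frac{\xi^2}{s}+\frac{\zeta^2}{k-s}.$$
This is minimised at $s=k\xi/(\xi+\zeta)$, with value $(\xi+\zeta)^2/k=\lambda^2K_0$. At this point the derivative of $\log B$ in $\log t$ is $k/(rs)-1$, which is nonpositive exactly when $\lambda^2\xi^2/(r+1)\ge(a-2)^2$. The left side increases with $r$, and equality holds at $r=3-4/a$. So the point is a minimiser.

This proves $K_0\le K$. For the upper bound we evaluate (5) at these minimisers. In both cases $s\le t$. In the first case $s\ge a/3$. In the second, $\zeta/\xi\le\max\{1,(a-2)/\sqrt a\}$, so $s\ge1$ for $a=3$, and
$$s\ge\sqrt a\,\frac{\sqrt a+1}{\sqrt a+2}\ge\frac34\sqrt a\qquad(a\ge4).$$
Thus $s\ge1$ always, and $s^2\ge a/2$ when $a\ge9$. For an integer $j\geq1$ and $x\in[j,j+1]$,
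$$x\phi(x)=1+\frac{(x-j)(j+1-x)}{j(j+1)}\le1+\min\Big\{\frac18,\frac1{2x^2}\Big\}.$$
Hence $s\phi(s)$ and $t\phi(t)$ are at most $1+1/a$, and $K\le(1+1/a)K_0$.

It remains to show $\lambda^2K_0\ge ar$. In the first case, use $16r/(r+1)^2\ge3$ and $3k^2\ge a^2$. In the second, use $\xi+\zeta\ge\sqrt r(\sqrt a+a-2)$ and $(\sqrt a+a-2)^2-ak=2(a-2)(\sqrt a-1)\ge0$. ∎

### 4.3 The bound and its tightness

**Theorem 4.3.** *Let $a\ge2$ and $\varepsilon>0$. For every prior and every sequence of schemes and estimators,*
$$\liminf_{n\to\infty}n\,\mathrm{MSE}_\mu^{\rm freq}\ge K(a,\varepsilon),\qquad\liminf_{n\to\infty}n\,\mathrm{MSE}_\mu^{\rm distr}\ge K(a,\varepsilon)+1-\mathbb E\|P\|^2 .$$
*Conversely, there is a non-interactive protocol with a linear unbiased estimator such that, for every $\eta>0$, some Dirichlet prior makes both MSEs at most $(K(a,\varepsilon)+\eta)/n$ for all $n$. For fixed $\varepsilon$ and $a\to\infty$, we have $K(a,\varepsilon)\sim\kappa(\varepsilon)a/\lambda^2$.*

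*Proof.* The lower bounds follow from (2), (4) and Theorem 4.1. By Theorem 4.1 and Lemma 3.1, there is an unbiased pair with $v_a=K(a,\varepsilon)$. The estimator $\frac1n\sum_ig(Y_i)$ satisfies
$$n\,\mathrm{MSE}_\mu^{\rm freq}=\mathbb E\langle P,v\rangle,\qquad n\,\mathrm{MSE}_\mu^{\rm distr}=\mathbb E\langle P,v\rangle+1-\mathbb E\|P\|^2.$$
Under the Dirichlet prior with parameter $(1,\dots,1,T)$, both tend to $v_a$ as $T\to\infty$. The last claim follows from Proposition 4.2. ∎

**Corollary 4.4.** *Subset selection with sets of size $d=\lceil a/(r+1)\rceil$ has $n\,\mathrm{MSE}^{\rm freq}_\mu<a/\sigma$ for every prior. For all $a,\varepsilon,p$,*
$$\frac a{4\sigma}\le V(p)<\frac a\sigma.\tag{7}$$
*So subset selection is within a factor $4$ of $M_\mu^{\rm freq}$ and of $M_\mu^{\rm distr}$. The factor $4$ cannot be lowered by any choice of set size.*

*Proof.* By [6, Proposition 2.3], subset selection with any set size $d$ has a symmetric unbiased $g$ whose error at $p=u$ is
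$$\mathbb E\|g-u\|^2=\frac{k^2(rd+a-d)^2}{a\lambda^2d(a-d)}.$$
Subtracting $k/a$ and using $\lambda^2>r^2-2r$ gives, for all $x$,
$$\frac{a\lambda^2}{k^2}v_x<\frac{r^2a(d-1)}{k(a-d)}+2r+\frac{a-d}d+\frac{2r}k .$$
Our choice of $d$ satisfies $r(d-1)<a-d+1$, $a-d\le rd$ and $a-d\ge k/2$. Hence
$$\frac{\lambda^2v_x}{r}<k+2+\frac{k(3k+2)}a<4a,$$
that is, $v_x<a/\sigma$. The lower bound in (7) follows from (2), Theorem 4.1 and Proposition 4.2. Finally, $(rd+a-d)^2\ge4rd(a-d)$ gives $v_x\ge k^2/(a\sigma)-1$ for every $d$, while $4e^\varepsilon/\kappa(\varepsilon)\to4$ as $\varepsilon\to\infty$. ∎

## 5. Bounds for individual priors

We now consider large alphabets. Since $0\le M_\mu^{\rm distr}-M^{\rm freq}_\mu\le1$, the results below hold for both quantities, and we write $M_\mu$ for either.

### 5.1 Labelled unary encoding

In the following protocols, a user first reports a coarse label and then spends the remaining privacy budget on a unary encoding.

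**Definition 5.1.** A *design* consists of

- a partition of $\mathcal A$ into $m$ *classes*;
- a protocol $R$ whose columns agree within each class, and whose outputs we call *labels*;
- numbers $w_j>0$ with $w_j\le R_{j|x}\le rw_j$ for all $j,x$.

Its *slack* at $p$ is
$$\rho_x=\sum_j\frac{(R_{j|x}-w_j)(rw_j-R_{j|x})}{(Rp)_j}.$$
We write $\rho_G$ for the common value on a class $G$.

A single label with $w=(r+1)/(2r)$ has slack $\sigma$. For this design, the protocol $Q$ in the next proof is Optimised Unary Encoding [3].

**Lemma 5.2.** *For every design and every $p$,*
$$\sqrt{V(p)}\le\Big(\sum_G\frac{|G|+\lambda}{\rho_G}\Big)^{1/2}+1+\frac m\lambda.\tag{8}$$

*Proof.* Averaging $p$ within classes preserves $Rp$ and, by concavity and symmetry, does not decrease $V$. So assume that $p$ is constant on classes. Then $p_x\le1/|G|$ for $x\in G$.

Write $R_{j|x}=w_j(1+\lambda\theta_{jx})$ with $\theta_{jx}\in[0,1]$. Let $\nu_j$ be the law of independent bits $(y_x)_{x\in\mathcal A}$ with means $\theta_{jx}$. After deleting zero rows,
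$$Q_{(j,y)|x}=w_j\,\nu_j(y)\,(1+\lambda y_x)$$
is a protocol. For distinct $x,x'\in G$ and $h=(e_x-e_{x'})/\sqrt2$,
$$I_{Q,p}(h)=\frac{\lambda^2}2\sum_jw_j\,\mathbb E_{\nu_j}\frac{\mathbf 1[y_x\ne y_{x'}]}{1+\lambda\langle p,y\rangle}.$$
The event $y_x\ne y_{x'}$ has probability $2\theta_{jx}(1-\theta_{jx})$. Conditionally on it, the denominator has mean at most
$$1+\lambda\langle p,\theta_j\rangle+\frac{\lambda}{|G|}\le\Big(1+\frac\lambda{|G|}\Big)\frac{(Rp)_j}{w_j}.$$
Jensen's inequality now gives $I_{Q,p}(h)\ge\rho_G/(1+\lambda/|G|)$.

Decompose $H=H'\oplus\bigoplus_GH_G$, where $H'$ consists of the vectors that are constant on classes and $H_G$ of those supported on $G$. By symmetry $I_{Q,p}$ is block diagonal, and scalar on each $H_G$. So the trace of its inverse on $\bigoplus_GH_G$ is at most $S=\sum_G(|G|+\lambda)/\rho_G$.

Let $Q'$ be $m$-ary randomised response applied to the class of the input. On $m$ letters, $g(y)=((m+\lambda)e_y-\mathbf 1)/\lambda$ is unbiased and has total variance at most $(1+m/\lambda)^2$. Passing from $h\in H'$ to its class sums does not decrease the norm. So the trace of the inverse of $I_{Q',p}$ on $H'$ is also at most $(1+m/\lambda)^2$.

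The mixture of $Q$ and $Q'$ with weights $1-\omega$ and $\omega$ therefore gives
$$V(p)\le C(p)\le \frac{S}{1-\omega}+\frac{(1+m/\lambda)^2}{\omega}.$$
Optimising over $\omega$ proves (8). ∎

For large $a$, designs of bounded size lose arbitrarily little.

**Theorem 5.3.** *For all $\varepsilon,\eta>0$ there are $m_0,a_0$ with the following property. For every $a\ge a_0$ and every $p$, some design with at most $m_0$ classes and labels makes the right side of (8) at most $(1+\eta)\sqrt{V(p)}$.*

*Proof.* Take $Q$ with $\operatorname{tr}I_{Q,p}^{-1}\le C(p)+1$. Fix $\omega>0$ and a large integer $N$, and put $J=\lceil N\ell\rceil$. For each $j$ with $\pi_j=\mathbb P(J=j)>0$, let
$$R_{j|x}=\mathbb E\big[L_x\mathbf 1_{J=j}\big],\qquad w_j=\mathbb E\big[\ell\,\mathbf 1_{J=j}\big].$$
This is a design with singleton classes, and $(Rp)_j=\pi_j$. Given $J=j$, the variable $L_x$ has mean $R_{j|x}/\pi_j$ and lies within $r/N$ of the interval $[w_j/\pi_j,\,rw_j/\pi_j]$. By Bhatia–Davis,
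$$\mathbb E\operatorname{Var}(L_x\mid J)\le\rho_x+O_\varepsilon(1/N).$$

Group the inputs by the vector $(\lfloor NR_{j|x}/\pi_j\rfloor)_j$, and replace each column of $R$ by that of a representative of its group. This leaves at most $(rN+1)^N$ classes. It changes each $R_{j|x}/\pi_j$ and each $(Rp)_j/\pi_j$ by at most $1/N$, so it changes $\rho_x$ by $O_\varepsilon(1/N)$. Choose $N=N(\varepsilon,\omega)$ so that the new design satisfies $\mathbb E\operatorname{Var}(L_x\mid J)\le\rho_x+\omega$.

Let $\Sigma=\mathbb E\operatorname{Cov}(L\mid J)+\omega\,\mathrm{Id}$. Let $U\subseteq H$ be the subspace orthogonal to all the vectors $\mathbb E[L\mid J=j]$. It has codimension at most $N+1$ in $\mathbb R^a$, and $I\preceq\Sigma$ on $U$. By (1), Cauchy interlacing, and $(\Sigma^{-1})_{xx}\ge1/\Sigma_{xx}$,
$$C(p)+1\ge\operatorname{tr}(\Sigma|_U)^{-1}\ge\operatorname{tr}\Sigma^{-1}-\frac{N+1}\omega\ge\sum_x\frac1{\rho_x+2\omega}-\frac{N+1}\omega .$$

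Finally, scale $(R,w)$ by $\sigma/(\sigma+2\omega)$ and adjoin the one-label design of slack $\sigma$, scaled by $2\omega/(\sigma+2\omega)$. The slack becomes $(\rho_x+2\omega)/(1+2\omega/\sigma)$. The sum in (8) is then at most $(1+2\omega/\sigma)V(p)+O_{\varepsilon,\omega}(1)$. Since $V(p)\ge a/(4\sigma)$, it suffices to take $\omega$ small and then $a$ large. ∎

### 5.2 When subset selection is optimal

Let $\mathcal U_a=\{p\in\mathcal P_{\mathcal A}:a\|p\|^2\le\tau^{-2}\}$. The defining condition is equivalent to $a\sigma\|p-u\|^2\le1$. Let $D(p)$ be the total variation distance from $p$ to $\mathcal U_a$.

**Lemma 5.4.** *For every protocol and every $p$,*
$$\operatorname{tr}I_{Q,p}\le a\sigma\big(1+I_{Q,p}(p-u)\big).\tag{9}$$
*If $p\in\mathcal U_a$, then $C(p)\ge(a-2)^2/(a\sigma)$.*

*Proof.* Let $\bar L=\langle u,L\rangle$. Applying Bhatia–Davis to the coordinates of $L$ and maximising over $\ell$ gives
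$$\tfrac1a\|L-\bar L\mathbf 1\|^2\le(\bar L-\ell)(r\ell-\bar L)\le\sigma\bar L^2 .$$
Since $\mathbb E\bar L=1$ and $\langle p-u,L\rangle=1-\bar L$, we have $\mathbb E\bar L^2=1+I(p-u)$. Taking expectations proves (9).

Write $p-u=\|p-u\|h$ for a unit vector $h\in H$. If $p\in\mathcal U_a$, then (9) gives $\operatorname{tr}I-I(h)\le a\sigma$. Now apply (1) to the orthogonal complement of $h$ in $H$. ∎

**Theorem 5.5.** *Fix $\varepsilon$, and let $\mu_a$ be a prior on $a$ categories for each $a$. As $a\to\infty$,*
$$M_{\mu_a}\sim\frac{4ae^\varepsilon}{(e^\varepsilon-1)^2}\quad\Longleftrightarrow\quad\mathbb E_{\mu_a}D(P)\to0.$$

*Proof.* By (3) and Lemma 5.4,
$$V(p)+1\ge\big(1-\lambda D(p)\big)\frac{(a-2)^2}{a\sigma}.$$
Together with (4) and (7), this proves "$\Leftarrow$".

For "$\Rightarrow$", by (7) it suffices to prove the following: for each $\delta\in(0,1)$ there is an $\eta>0$ such that, for large $a$, $D(p)\ge\delta$ implies $V(p)\le(1-\eta)a/\sigma$. Write $|f|=\|f\|/\sqrt a$ and $\delta'=\delta/(1+\sigma)$.

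*Step 1: a bounded vector separating $p$ from $\mathcal U_a$.* Choose $t>0$ so that $q_x=\min\{p_x,t\}$ satisfies $a\|q\|^2=\tau^{-2}$, and let $\Delta=1-\sum_xq_x$. The distribution $q'=q+\Delta u$ is within distance $\Delta$ of $p$, and
$$a\|q'-u\|^2=\tau^{-2}-(1-\Delta)^2\le(1+\sigma\Delta)^2/\sigma .$$
So $u+(q'-u)/(1+\sigma\Delta)$ lies in $\mathcal U_a$. This point is within $\sigma\Delta$ of $q'$, and therefore $\Delta\ge\delta'$.

The vector $f=q/t\in[0,1]^a$ equals $1$ wherever $p_x>q_x$. Hence
$$\langle f,p\rangle=\langle f,q\rangle+\Delta=|f|/\tau+\Delta.$$
Round $f$ up to multiples of $1/N$, where $N=\lceil2/(\tau\delta')\rceil$. The result $f'$ satisfies $1\ge\langle f',p\rangle\ge|f'|/\tau+\delta'/2$. So $z=f'/\langle f',p\rangle$ takes at most $N+1$ values, and
$$\langle z,p\rangle=1,\qquad0\le z_x\le2/\delta',\qquad|z|\le\tau(1-\delta'/2).$$

*Step 2: a design with two labels.* Take the level sets of $z$ as classes. For $\gamma\ge0$ put
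$$R_{\pm|x}=\frac{1\pm\gamma(1-z_x)}2,\qquad w_\pm=\frac{1+\sigma\pm\gamma}{r+1}.$$
At $\gamma=0$ we have $0<w_\pm<\frac12<rw_\pm$. So this is a design for all $\gamma$ below a threshold depending only on $\varepsilon$ and $\delta$. Since $(Rp)_\pm=\frac12$ and $\tau^2(1+\sigma)=\sigma$,
$$\rho_x=\frac12\sum_\pm\Big(\tau^2(1+\sigma\pm\gamma)^2-(\sigma\pm\gamma z_x)^2\Big)=\sigma+\gamma^2(\tau^2-z_x^2).$$
Therefore
$$\frac1a\sum_x\frac1{\rho_x}=\frac1\sigma-\frac{\gamma^2}{\sigma^2}\big(\tau^2-|z|^2\big)+O_{\varepsilon,\delta}(\gamma^4).$$
We have $\tau^2-|z|^2\ge\tau^2\delta'/2$. So there are $\gamma,\eta>0$, depending only on $\varepsilon$ and $\delta$, for which this average is at most $(1-2\eta)/\sigma$ and all $\rho_x\ge\sigma/2$. Lemma 5.2 then gives $V(p)\le(1-2\eta)a/\sigma+O_{\varepsilon,\delta}(\sqrt a)$. ∎

**Corollary 5.6.** *Fix $\varepsilon,\alpha>0$, and let $\mu_a$ be the Dirichlet prior with parameter $(\alpha,\dots,\alpha)$. As $a\to\infty$:*

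1. *If $\sinh^2(\varepsilon/2)\le\alpha$, then $M_{\mu_a}\sim a/\sigma$.*
2. *If $\sinh^2(\varepsilon/2)>\alpha$, then $\limsup_a\sigma M_{\mu_a}/a<1$.*
3. *In both cases, any single protocol applied by all users has $\liminf_nn\,\mathrm{MSE}_{\mu_a}\ge(1-o(1))a/\sigma$.*

*Proof.* Write $P$ as a normalised vector of independent Gamma variables. By the law of large numbers, $a\|P-u\|^2\to1/\alpha$ in probability. If $\sigma\le\alpha$, then shrinking $P$ towards $u$ by a factor tending to $1$ puts it in $\mathcal U_a$. This proves 1.

If $\sigma>\alpha$, then for a large constant $T$ the quantity $\frac1a\sum_x\min\{aP_x,T\}^2$ converges in probability to a limit exceeding $\tau^{-2}$. As a function of $P$, this quantity is $2T$-Lipschitz in $\ell_1$ and is at most $\tau^{-2}$ on $\mathcal U_a$. So $D(P)$ is bounded away from zero with probability tending to $1$, and the proof of Theorem 5.5 gives 2.

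For 3, note that $I_{Q,P}\preceq rI_{Q,u}$. By exchangeability and (9) at $u$,
$$\mathbb E\,I_{Q,P}(P-u)\le\frac rk\,\mathbb E\|P-u\|^2\operatorname{tr}I_{Q,u}\le2r\sigma\,\mathbb E\|P-u\|^2=o(1).$$
So (9) gives $\mathbb E\operatorname{tr}I_{Q,P}\le(1+o(1))a\sigma$. By (1) and Jensen's inequality, $\mathbb E\operatorname{tr}I_{Q,P}^{-1}\ge k^2/\mathbb E\operatorname{tr}I_{Q,P}$. Now apply Proposition 3.2. ∎

For the Jeffreys prior, $\alpha=\frac12$. A second round therefore improves the leading constant exactly when $\varepsilon>\log(2+\sqrt3)\approx1.32$.

### 5.3 The low-privacy regime

**Theorem 5.7.** *For all $a$, $\varepsilon$ and $p$,*
$$C(p)\ge\frac{\big(\sqrt a+\sum_x\sqrt{p_x}-2\big)^2}{e^\varepsilon+1}.\tag{10}$$
*If $e^\varepsilon\to\infty$ and $a/e^\varepsilon\to\infty$, then, uniformly over all priors,*
$$M_\mu=(1+o(1))\,e^{-\varepsilon}\,\mathbb E\Big(\sqrt a+\sum_x\sqrt{P_x}\Big)^2 .$$

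*Proof. Lower bound.* By continuity we may assume that all $p_x>0$. Let $Q$ have nonsingular $I$, and let $g$ be the optimal unbiased function from Lemma 3.1. Since $\operatorname{Cov}(g_x,L_x)=1-p_x$, Cauchy–Schwarz gives
$$\operatorname{tr}I^{-1}=\sum_x\operatorname{Var}g_x\ge\sum_x\frac{(1-p_x)^2}{\operatorname{Var}L_x}.$$

Put $W_x=L_x-\ell\in[0,\lambda\ell]$. All the $W_x$ have the same mean $d=1-\mathbb E\ell>0$. Moreover $\sum_xp_xW_x=1-\ell$, so they all vanish when $\ell=1$. Define $\ell_x=\mathbb E[\ell W_x]/d\in(0,1)$ and $b_x=\ell_x/(1-\ell_x)$. From $L_x^2=\ell^2+W_x(2\ell+W_x)\le1+(r+1)\ell W_x$ we obtain
$$\operatorname{Var}L_x\le(r+1)\,d\,\ell_x .$$

Apply Jensen's inequality to the convex function $\ell/(1-\ell)$, under the probability measure with density $W_x/d$. Summing over $x$ with weights $p_x$ gives
$$d\sum_xp_xb_x\le\mathbb E\Big[\mathbf 1_{\ell<1}\,\frac{\ell}{1-\ell}\sum_xp_xW_x\Big]\le\mathbb E\ell=1-d .$$
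So $1/d\ge1+\sum_xp_xb_x$. Since $1/\ell_x=1+1/b_x$, Cauchy–Schwarz yields
$$(r+1)\operatorname{tr}I^{-1}\ge\Big(1+\sum_xp_xb_x\Big)\Big(\|\mathbf 1-p\|^2+\sum_x\frac{(1-p_x)^2}{b_x}\Big)\ge\Big(\|\mathbf 1-p\|+\sum_x(1-p_x)\sqrt{p_x}\Big)^2.$$
Now (10) follows from $\|\mathbf 1-p\|\ge\sqrt a-1$ and $\sum_xp_x^{3/2}\le1$.

*Upper bound.* Let $\beta=\sum_x\sqrt{p_x/a}\in[0,1]$, and fix an integer $N$. Partition $\mathcal A$ by the value of $\min\{\lfloor N\sqrt{ap_x}\rfloor,N^2\}$. This gives $m\le N^2+1$ classes. Put $\pi_G=\sum_{x\in G}p_x$.

The class with value $N^2$ has at most $a/N^2$ elements. Within every other class, $\sqrt{ap_x}$ varies by at most $1/N$. Hence $\sum_G\sqrt{|G|\pi_G/a}\le\beta+2/N$. With $c_G=(|G|+\lambda)/a$, it follows that
$$\beta':=\sum_G\sqrt{c_G\pi_G}\le\beta+\frac2N+\sqrt{\frac{m\lambda}a}.$$

Use the classes as labels. Put $z_G=\sqrt{c_G\pi_G}+\lambda^{-1/2}$ and $T=1+\sum_Gz_G$, and define
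$$w_G=\frac{z_G}T,\qquad R_{G|x}=\frac{z_G+\mathbf 1_{x\in G}}T .$$
For $\lambda>1$ this is a design, and
$$\rho_G=\frac{\lambda z_G-1}{T(z_G+\pi_G)}\ge\frac{\lambda-\sqrt\lambda}{T(1+\pi_G/z_G)}.$$
Therefore
$$\sum_G\frac{|G|+\lambda}{\rho_G}\le\frac a{\lambda-\sqrt\lambda}\Big(1+\beta'+\frac m{\sqrt\lambda}\Big)\Big(1+\frac{m\lambda}a+\beta'\Big).$$
By Lemma 5.2, $V(p)\le(1+o(1))\frac ar(1+\beta+2/N)^2$, uniformly in $p$. As $N$ is arbitrary, this matches (10). Integrating over $\mu$ with (4) completes the proof. ∎

## 6. Further research

Like those of [1], our lower bounds take $n\to\infty$ first. No positive bound valid for all priors exists at fixed $n$, because a prior can be arbitrarily concentrated. For a given smooth prior, it would be useful to know how large $n$ must be for the constants found here to apply.

For fixed $\varepsilon$ and large $a$, Theorem 5.3 shows that a bounded number of labels gets arbitrarily close to the optimum. We do not have a closed formula for that optimum for general priors above the threshold of Theorem 5.5. It would also be interesting to extend Theorem 5.7 to the range where $e^\varepsilon$ is comparable to $a$.

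## Appendix A. Proof of Proposition 3.2

We use the van Trees inequality in the following form.

**Fact A.1** ([17]). *Consider a smooth family of positive distributions on a finite set, indexed by $p$ in an open subset of a Euclidean space, with Fisher information $\mathcal J(p)$. Let $\psi$ be a smooth density with compact support in that set and finite Fisher information $\mathcal J_\psi$. Then every estimator satisfies*
$$\int\psi(p)\,\mathbb E_p\|\hat p-p\|^2\,dp\ge\operatorname{tr}\Big(\int\psi\,\mathcal J\,dp+\mathcal J_\psi\Big)^{-1}.$$

**Step 1: the information in a transcript.** Write $f_i=f_i(z,\cdot)$. Then $\mathbb P_p(z)=\prod_i\langle p,f_i\rangle$, and the score in direction $h\in H$ is $\sum_iS_i$, with $S_i=\langle h,f_i\rangle/\langle p,f_i\rangle$. For $i\ne j$,
$$\mathbb E_pS_iS_j=\sum_{\vec x}h_{x_i}h_{x_j}\prod_{l\ne i,j}p_{x_l}\sum_z\mathbb P(z\mid\vec x)=0.$$
Also $\mathbb E_pS_i^2=I_{Q^i,p}(h)$ for the protocol $Q^i_{z|x}=f_i(z,x)\prod_{l\ne i}\langle p,f_l\rangle$. So the information in $Z$ is $nI_{Q,p}$, where $Q$ is the uniform mixture of the $Q^i$. This $Q$ may depend on $p$.

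**Step 2: distributions.** Fix a smooth radial density on the unit ball of $H$, with finite Fisher information $c\,\mathrm{Id}$. For $T>0$, let $\psi_n$ be its rescaling to radius $T/\sqrt n$. Let $q$ be an interior Lebesgue point of the density $\varphi$ of $\mu$, and let $B_n$ be the ball of radius $T/\sqrt n$ around $q$.

For $p\in B_n$ we have $p\ge(1-o(1))q$ coordinatewise. Hence $I_{Q,p}\preceq(1+o(1))I_{Q,q}$, uniformly in $Q$. The closure $\mathcal I_q$ of $\{I_{Q,q}:Q\text{ a protocol}\}$ is compact and convex. By Step 1 and Fact A.1, every estimator satisfies
$$\int\psi_n(p-q)\,n\,\mathbb E_p\|\hat p-p\|^2\,dp\ge(1-o(1))\,C_T(q),\qquad C_T(q)=\min_{I\in\mathcal I_q}\operatorname{tr}\big(I+cT^{-2}\mathrm{Id}\big)^{-1}.$$

Let $R_n(p)=n\,\mathbb E_p\|\Pi-p\|^2$. Projecting $\Pi$ onto $B_n$ gives an estimator whose scaled risk on $B_n$ is at most $\min\{R_n(p),4T^2\}$. Applying the last display to this estimator gives
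$$\int\psi_n(p-q)\varphi(p)R_n(p)\,dp\ge(1-o(1))\varphi(q)C_T(q)-4T^2\int\psi_n(p-q)\,|\varphi(p)-\varphi(q)|\,dp.$$
The last integral tends to $0$ because $q$ is a Lebesgue point. The left side is nonnegative, and its integral over $q$ is at most $n\,\mathrm{MSE}^{\rm distr}_\mu$. Fatou's lemma therefore gives $\liminf_nn\,\mathrm{MSE}^{\rm distr}_\mu\ge\mathbb E\,C_T(P)$. By compactness of $\mathcal I_q$, we have $C_T(q)\uparrow C(q)$ as $T\to\infty$. Monotone convergence yields the lower bound $\mathbb E\,C(P)$.

For a fixed protocol $Q$, the same argument applies with $\mathcal I_q=\{I_{Q,q}\}$.

**Step 3: frequencies.** Let $\tilde P=\mathbb E[P\mid\vec X]$. Step 2 also applies to the unperturbed data. Their information per user is $\sum_xh_x^2/p_x$, and its inverse has trace $1-\|p\|^2$. Thus
$$\liminf_nn\,\mathbb E\|P-\tilde P\|^2\ge1-\mathbb E\|P\|^2=n\,\mathbb E\|P-F\|^2 .$$
By orthogonality, $\mathbb E\|F-\tilde P\|^2=\mathbb E\|P-F\|^2-\mathbb E\|P-\tilde P\|^2=o(1/n)$. Since $\mathbb E[P\mid\vec X,Z]=\tilde P$, every estimator $\Phi(Z)$ satisfies
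$$n\,\mathbb E\|\Phi-\tilde P\|^2=n\,\mathbb E\|\Phi-P\|^2-n\,\mathbb E\|P-\tilde P\|^2\ge\mathbb E\,V(P)-o(1).$$
The triangle inequality in $L^2$ lets us replace $\tilde P$ by $F$. The case of a fixed protocol is identical.

**Step 4: attainability.** Fix $\eta>0$. By Lemma 3.1 and compactness of the simplex, there are finitely many unbiased pairs $(Q^j,g^j)$ with $\min_j\langle p,v^j\rangle\le V(p)+\eta$ for all $p$.

The first $\lceil\sqrt n\rceil$ users apply the first pair. The average $\hat p$ of their decoded reports satisfies $\mathbb E\|\hat p-P\|\to0$. All other users apply the pair $\hat\jmath$ that minimises $\langle\hat p,v^j\rangle$. Then
$$\langle P,v^{\hat\jmath}\rangle\le V(P)+\eta+2\max_j\|v^j\|\,\|\hat p-P\|.$$
Estimate both $F$ and $P$ by the average of all $n$ decoded reports. Given $(P,\vec X)$, the differences between the decoded reports and the $e_{X_i}$ are martingale differences. Given $P$, the inputs of the second-round users are independent of $\hat\jmath$. Hence
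$$n\,\mathrm{MSE}^{\rm freq}_\mu\le\mathbb E\,V(P)+\eta+o(1),\qquad n\,\mathrm{MSE}^{\rm distr}_\mu=n\,\mathrm{MSE}^{\rm freq}_\mu+1-\mathbb E\|P\|^2 .$$
Letting $\eta\to0$ completes the proof. ∎
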